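\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\e}{\boldsymbol{\varepsilon}}
\newcommand{\del}{\boldsymbol{\delta}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\pib}{\boldsymbol{\pi}}
\newcommand{\kb}{\bar{k}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
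\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Complexity Proof for Constrained Recursive Momentum Successive Convex Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CoSTA algorithm of Idrees, Arora, and Rajawat uses adaptive step sizes to find an $\epsilon$-KKT point of a stochastic problem with non-convex functional constraints in $\Ot(\epsilon^{-3/2})$ oracle calls. We give a short proof of this theorem for the same algorithm, assumptions, and parameter range. The change in step size is handled by an exact identity, and the convex subproblem by one inequality evaluated at two points. A single telescoping sum then controls the whole KKT residual. The resulting bound holds in mean square and is smaller than the original one. When the surrogate objective is assumed bounded on the entire feasible set, the same two lemmas also remove the logarithmic factor.
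\end{abstract}

\section{Introduction}
\subsection{Background}
This paper concerns the problem
\begin{align}\label{P}
F^\star=\min_{\x\in\mathbb{R}^n}\ F(\x):=U(\x)+u(\x)
\qquad\text{s.t.}\quad \h(\x)\le 0,\quad \g(\x)\le 0, \tag{$\mathcal{P}$}
\end{align}
where $U(\x)=\EE[f(\x,\xib)]$ is accessible only through samples of $\xib$. The regularizer $u$ and the smooth constraints $\h=(h_1,\dots,h_I)$ are convex. The functions $f(\cdot,\xib)$ and $\g=(g_1,\dots,g_J)$ are smooth and need not be convex.

Successive convex approximation (SCA) solves \eqref{P} through a sequence of convex models, and its early guarantees were asymptotic \cite{scutari,liu}. The related level-constrained method of \cite{boob} reaches an $\epsilon$-Karush--Kuhn--Tucker (KKT) point with $\cO(\epsilon^{-2})$ calls to a stochastic first-order (SFO) oracle. Idrees, Arora, and Rajawat \cite{costa} combined SCA with the STORM gradient estimator and its adaptive step sizes \cite{storm}. Their main result \cite[Theorem~2]{costa} is that the resulting algorithm, CoSTA, needs only $\Ot(\epsilon^{-3/2})$ calls. Up to the logarithm, this is the order of the lower bound for unconstrained problems \cite{arjevani}. Their proof passes through five lemmas, an intermediate theorem, and a corollary. We know of no other proof.

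Several related analyses concern different algorithms. Xu and Xu \cite{xu} treat convex regularizers, with a deterministic momentum parameter defined through the ratio of consecutive step sizes. Jiang et al.\ \cite{jiang} give a short, logarithm-free analysis of unconstrained STORM with a constant step size that depends on the horizon. STORM+ \cite{stormplus} removes the logarithm for bounded objectives by using a different adaptive rule. Sharma et al.\ \cite{sharma} obtain $\cO(\epsilon^{-3/2})$ for decentralized methods with linearly constrained subproblems.

\subsection{Contributions}
We prove \cite[Theorem~2]{costa} from two lemmas, quoting only the Kuhn--Tucker theorem for convex programs. Table~\ref{tab} lists the steps that are no longer needed.
\begin{itemize}
\item \emph{One summation in place of three estimates:} the tracking error contracts by a factor $(1-\beta_{t+1})^2$, which \cite{costa} relaxes to $1-\beta_{t+1}$. We keep the square and compare it with the cube of the ratio of consecutive step sizes, which is known exactly. This takes one line and leaves enough contraction to bound the tracking error and the iterate progress together.
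\item \emph{One inequality for the subproblem:} the dual bound and the descent estimate come from the same inequality, evaluated at a Slater point and at the current iterate.
\item \emph{A stronger conclusion:} stationarity holds in mean square, and the bound no longer degenerates at the smallest admissible momentum constant. If the surrogate objective is bounded on the whole feasible set, the complexity is $\cO(\epsilon^{-3/2})$.
\end{itemize}

The remaining ingredients are known, and we rederive them. The variance recursion, its pairing with a descent inequality, and the logarithmic sum estimate come from \cite{storm}. The closest precedents for our treatment of the step sizes are the ratio in \cite{xu} and the retained square in \cite{jiang}, both for deterministic schedules. The Slater point is that of \cite{costa}, with a qualitative version in \cite{mba}. The subproblem inequality is the usual three-point inequality for a Lagrangian, as in \cite{boob}, and bounding multipliers at a Slater point is classical \cite{nedic}. The use of a bounded objective to avoid the logarithm follows \cite{stormplus}.

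\begin{table}[t]
\centering
\caption{The two proofs of the SFO complexity of CoSTA.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3.3cm}|p{7.2cm}|p{4.6cm}}
\hline
\textbf{Task} & \textbf{In \cite{costa}} & \textbf{Here}\\ \hline
Varying step size & Concavity estimate, comparison of $\eta_t$ with $\eta_{t-1}$, and sign analysis of a coefficient (Theorem~1) & The identity \eqref{ratio}\\ \hline
Progress and tracking error & Three separate moment bounds, one of them requiring slack in $c$ (Theorem~1, Corollary~1) & One sum, \eqref{master}\\ \hline
Descent and dual bound & A variational inequality (Lemma~2) and three families of subgradient inequalities (Lemma~5) & Inequality \eqref{key} at two points\\ \hline
\end{tabular}
\end{table}

\subsection{Notation and Organization}
Vectors are bold, $\norm{\cdot}$ is the Euclidean norm, and vector inequalities hold in each coordinate. The matrix $\nabla\g$ has columns $\nabla g_j$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\cX$ for the feasible set of \eqref{P} and $\EE_t$ for expectation given $\xib_1,\dots,\xib_t$. Section~\ref{sec:alg} recalls the setting, Section~\ref{sec:an} proves the theorem, and Section~\ref{sec:con} concludes. The lemmas and corollaries are proved in the appendices.

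\section{The CoSTA Algorithm}\label{sec:alg}
\subsection{Algorithm}
CoSTA takes parameters $\kb,w,c>0$, a point $\x_1\in\cX$, and independent samples $\xib_1,\xib_2,\dots$ of $\xib$. Its gradient estimate starts from $\z_2=\nabla f(\x_1,\xib_1)$ and continues with
\begin{align}\label{z}
\z_{t+1}=\nabla f(\x_t,\xib_t)+(1-\beta_t)\big(\z_t-\nabla f(\x_{t-1},\xib_t)\big),\qquad t\ge2.
\end{align}
With $G_t=\norm{\nabla f(\x_t,\xib_t)}$, the step size and momentum parameter are
\begin{align}\label{steps}
S_t=w+\sum_{i=1}^tG_i^2,\qquad \eta_t=\kb S_t^{-1/3},\qquad \beta_{t+1}=c\eta_t^2,\qquad t\ge0.
\end{align}
From surrogates $\hat f$ and $\tilde\g$, iteration $t$ forms
\begin{align*}
\tilde f_t(\x)&=\hat f(\x,\x_t,\xib_t)+\ip{\z_{t+1}-\nabla f(\x_t,\xib_t)}{\x-\x_t},\qquad \Phi_t=\tilde f_t+u,\\
\cX_t&=\{\x:\tilde\g(\x,\x_t)\le0,\ \h(\x)\le0\},
\end{align*}
and sets
\begin{align}\label{Pt}
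\xh_t=\arg\min_{\x\in\cX_t}\Phi_t(\x),\qquad \x_{t+1}=\x_t+\eta_t(\xh_t-\x_t). \tag{$\mathcal{P}_t$}
\end{align}
Each iteration uses at most two stochastic gradients. The surrogates and the primal-dual solutions of \eqref{Pt} are understood to be measurable functions of the samples seen so far.

\subsection{Assumptions}
The following are the hypotheses of \cite[Theorem~2]{costa}, regrouped.

\subsubsection{Assumptions on \eqref{P}}
The first four concern the problem itself.
\begin{assumption}\label{a:init}
The function $u$ is finite on $\cX$, and $F(\x_1)-F^\star\le B_1$.
\end{assumption}
\begin{assumption}\label{a:smooth}
Every $f(\cdot,\xib)$, $g_j$, and $h_i$ is $L$-smooth and $G$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:var}
For $\x\in\cX$, we have $\EE\norm{\nabla f(\x,\xib)-\nabla U(\x)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Parameterized Mangasarian--Fromovitz condition]\label{a:mfcq}
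There are $\rho>0$ and $\chi\ge\frac{\rho}{L}(G+\frac\rho2)$ with the following property. Each $\x\in\cX$ has a unit vector $\mathbf d$ such that $\ip{\nabla q(\x)}{\mathbf d}\le-\rho$ for every constraint $q\in\{g_1,\dots,g_J,h_1,\dots,h_I\}$ with $q(\x)\ge-\chi$.
\end{assumption}

\subsubsection{Assumptions on the surrogates}
Here $\y$ is any point of $\cX$, and convexity is meant on $\mathbb R^n$, so that \eqref{Pt} is a convex program.
\begin{assumption}\label{a:f}
The function $\hat f(\cdot,\y,\xib)$ is $\mu$-strongly convex and $L$-smooth, with gradient $\nabla f(\y,\xib)$ at $\y$.
\end{assumption}
\begin{assumption}\label{a:g}
Each $\tilde g_j(\cdot,\y)$ is convex and differentiable, has the same value and gradient as $g_j$ at $\y$, and is $L$-smooth and $G$-Lipschitz on $\cX$. Moreover, $\{\x:\tilde\g(\x,\y)\le0,\ \h(\x)\le0\}\subseteq\cX$.
\end{assumption}
\begin{assumption}\label{a:B}
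Each subproblem \eqref{Pt} attains its minimum, and $\Phi_t(\x)-\Phi_t(\xh_t)\le B_U$ for all $\x\in\cX_t$.
\end{assumption}

The inclusion in Assumption~\ref{a:g} is all that we need from the majorization $\g\le\tilde\g$ required in \cite{costa}. The bound in Assumption~\ref{a:B} is stated there over all of $\cX$, although the accompanying discussion also allows a bound over $\cX_t$ alone. Our theorem uses this weaker form and so covers both readings.

\subsubsection{Parameters}
In terms of $\eta_0=\kb w^{-1/3}$, the conditions of \cite{costa} are
\begin{align}\label{par}
w\ge2G^2,\qquad 8L^2+\frac{G^2}{3\kb^3}\le c\le\frac1{4\eta_0^2},\qquad \mu\ge\frac34+\frac{L\eta_0}2 .
\end{align}
Assumption~\ref{a:f} forces $L\ge\mu>3/4$, so $c>4$. Since $\eta_t$ is non-increasing,
\begin{align}\label{quarter}
\eta_t\le\tfrac14,\qquad \beta_{t+1}\le\tfrac14 .
\end{align}
If $\x_t\in\cX$, then the convex set $\cX_t\subseteq\cX$ contains $\x_t$ and $\xh_t$, and hence $\x_{t+1}$. Thus all $\x_t$ and $\xh_t$ are feasible.

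\subsection{Approximate Optimality}
For a random $\x\in\cX$, multipliers $\lam,\nub\ge0$, and $\mathbf v\in\partial u(\x)$, put $\pib=\nabla U(\x)+\nabla\g(\x)\lam+\nabla\h(\x)\nub+\mathbf v$. In \cite{costa}, the triple $(\x,\lam,\nub)$ is called $\epsilon$-KKT if, for some such $\mathbf v$,
\begin{align}\label{kkt}
\EE\norm{\pib}\le\sqrt\epsilon,\qquad \EE[\lam^\T\g(\x)]\ge-\epsilon,\qquad \EE[\nub^\T\h(\x)]\ge-\epsilon .
\end{align}
We work with the single residual
\begin{align}\label{R}
R=\norm{\pib}^2-\lam^\T\g(\x)-\nub^\T\h(\x).
\end{align}
It is a sum of three non-negative terms, so $\EE R\le\epsilon$ implies \eqref{kkt}.

\section{Complexity Analysis}\label{sec:an}
Assumptions~\ref{a:init}--\ref{a:B} and \eqref{par} are in force. Define
\begin{align*}
\e_t&=\z_{t+1}-\nabla U(\x_t), & \del_t&=\xh_t-\x_t, & r_t&=\norm{\del_t}^2+3\norm{\e_t}^2,\\
\Lambda&=2LB_U/\rho^2, & K&=2L(1+\Lambda).
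\end{align*}
Lemma~\ref{l:track} concerns the estimator and Lemma~\ref{l:sub} the subproblem. Adding them gives Theorem~\ref{thm}.

\begin{lemma}\label{l:track}
For every $t\ge1$,
\begin{align}\label{track}
\EE_t\norm{\e_{t+1}}^2\le\Big(\frac{\eta_t}{\eta_{t-1}}\Big)^3\norm{\e_t}^2
+2L^2\eta_t^2\big(\norm{\del_t}^2-7\norm{\e_t}^2\big)+2c^2\eta_t^4\,\EE_tG_{t+1}^2 .
\end{align}
\end{lemma}
Since $\eta_t\le\eta_{t-1}$, the cube may be replaced by any smaller power. The recursion therefore telescopes after division by either $\eta_t$ or $\eta_t^2$. The proof, in Appendix~\ref{ap:track}, rests on the identity
\begin{align}\label{ratio}
\Big(\frac{\eta_t}{\eta_{t-1}}\Big)^3=\frac{S_{t-1}}{S_t}=1-\frac{G_t^2\eta_t^3}{\kb^3}.
\end{align}

\begin{lemma}\label{l:sub}
For every $t\ge1$ and on every sample path,
\begin{align}\label{descent}
F(\x_{t+1})-F(\x_t)\le\frac{\eta_t}4\big(2\norm{\e_t}^2-\norm{\del_t}^2\big).
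\end{align}
Further, \eqref{Pt} has Lagrange multipliers $(\hat\lam_t,\hat\nub_t)$, and for some $\mathbf v_t\in\partial u(\xh_t)$ the residual \eqref{R} of $(\xh_t,\hat\lam_t,\hat\nub_t,\mathbf v_t)$ satisfies $R_t\le2K^2r_t$.
\end{lemma}
This lemma contains everything that involves the constraints. It is proved in Appendix~\ref{ap:sub}. We can now give the main result.

\begin{theorem}\label{thm}
Under Assumptions~\ref{a:init}--\ref{a:B} and \eqref{par}, for every $T\ge1$,
\begin{align}\label{rate}
\frac1T\sum_{t=1}^T\EE R_t\le 2K^2M_T\frac{(w+TG^2)^{1/3}}{T},\qquad
M_T=\frac{8B_1}{\kb}+\frac{\sigma^2w^{1/3}}{2L^2\kb^2}+\frac{c^2\kb^2}{L^2}\ln(T+1).
\end{align}
In particular, $(\xh_t,\hat\lam_t,\hat\nub_t)$ is $\epsilon$-KKT for some $t\le\Ot(\epsilon^{-3/2})$.
\end{theorem}

\begin{IEEEproof}
Replace the cube in \eqref{track} by the first power, divide by $2L^2\eta_t$, and add eight times \eqref{descent}:
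\begin{align}\label{master}
\eta_tr_t\le8\big(F(\x_t)-F(\x_{t+1})\big)
+\frac1{2L^2}\Big(\frac{\norm{\e_t}^2}{\eta_{t-1}}-\frac{\EE_t\norm{\e_{t+1}}^2}{\eta_t}\Big)
+\frac{c^2\kb^3}{L^2}\,\frac{\EE_tG_{t+1}^2}{S_t}.
\end{align}
All terms are integrable. Indeed, $\norm{\del_t}^2\le2B_U/\mu$ by Assumptions~\ref{a:f} and~\ref{a:B}, and the two lemmas then bound $\EE\norm{\e_t}^2$ and $\EE F(\x_t)$ by induction.

To sum the last term, note that the consecutive intervals $[S_t-S_1,S_{t+1}-S_1]$, $1\le t\le T$, have lengths $G_{t+1}^2\le G^2$ and lie in $[0,TG^2]$. Since $S_1\ge2G^2$, each point $s$ of the $t$-th interval satisfies $G^2+s\le S_t$. Hence, for $a>0$,
\begin{align}\label{int}
\sum_{t=1}^T\frac{G_{t+1}^2}{S_t^a}\le\int_0^{TG^2}\frac{ds}{(G^2+s)^a},
\end{align}
which equals $\ln(T+1)$ for $a=1$. Now take expectations in \eqref{master} and sum, noting that $\eta_t$ and $S_t$ are determined by $\xib_1,\dots,\xib_t$. Using $F(\x_{T+1})\ge F^\star$, $\EE\norm{\e_1}^2\le\sigma^2$, and $S_t\le w+TG^2$, we get
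\begin{align}\label{sum}
\frac{\kb}{(w+TG^2)^{1/3}}\sum_{t=1}^T\EE r_t\le8B_1+\frac{\sigma^2}{2L^2\eta_0}+\frac{c^2\kb^3}{L^2}\ln(T+1)=\kb M_T .
\end{align}
With $R_t\le2K^2r_t$, this proves \eqref{rate}. The bound is at most $\epsilon$ for some $T=\cO(\epsilon^{-3/2}\ln^{3/2}(1/\epsilon))$, and then $\EE R_t\le\epsilon$ for some $t\le T$.
\end{IEEEproof}

\begin{rem}
The proof in \cite{costa} bounds the average of $(\EE\norm{\pib_t})^2$ by the right side of \eqref{rate}, with $\ln(T+2)$ in $M_T$ and with $K^2+1/d$ in place of $K^2$. Here $d=(c-8L^2-G^2/(3\kb^3))/(2L^2)$. That bound is larger than ours, and it is infinite at the smallest $c$ allowed by \eqref{par}. The bounds of \cite{costa} on the average progress and on complementarity also follow with no loss in the constants, from \eqref{sum} and \eqref{res} below.
\end{rem}

Theorem~\ref{thm} does not depend on the next two corollaries, which reuse its argument. Their proofs are in Appendix~\ref{ap:cor}. The first removes the logarithm under the stronger reading of Assumption~\ref{a:B}.

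\begin{corollary}\label{c:nolog}
Suppose that the bound in Assumption~\ref{a:B} holds for all $\x\in\cX$, and let $B=B_1+B_U+2G^2/\mu$. Then \eqref{rate} holds with $M_T$ replaced by the constant
\begin{align*}
M=\frac{8B}{\kb}+\frac{\sigma^2w^{1/3}}{2L^2\kb^2}+\frac{3c^2\kb^2}{L^2}.
\end{align*}
The SFO complexity of CoSTA is then $\cO(\epsilon^{-3/2})$.
\end{corollary}

The second recovers the result for non-adaptive steps \cite[Corollary~3]{costa}.

\begin{corollary}\label{c:mss}
Take $S_t=w+t$ in \eqref{steps}, and impose \eqref{par} with $G$ replaced by $1$. In Assumption~\ref{a:smooth}, require of $f$ only that $\EE\nabla f(\x,\xib)=\nabla U(\x)$ and $\EE\norm{\nabla f(\x,\xib)-\nabla f(\y,\xib)}^2\le L^2\norm{\x-\y}^2$. Then \eqref{rate} holds with $w+T$ in place of $w+TG^2$ and $\sigma^2\ln(T+1)$ in place of $\ln(T+1)$.
\end{corollary}

\section{Conclusion}\label{sec:con}
The $\Ot(\epsilon^{-3/2})$ complexity of CoSTA follows by adding one estimate for the gradient tracker to one estimate for the subproblem and summing once. Writing the first in terms of the step-size ratio makes the separate step-size and tracking-error analyses unnecessary. It also gives $\cO(\epsilon^{-3/2})$ when the surrogate objective is bounded on the whole feasible set. We do not know whether the logarithm is needed when it is bounded only on the sets $\cX_t$.

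\appendices

\section{Proof of Lemma~\ref{l:track}}\label{ap:track}
\begin{IEEEproof}
Write $\beta=\beta_{t+1}$. The update \eqref{z} reads $\z_{t+2}=(1-\beta)\z_{t+1}+\mathbf m$, where
\begin{align}\label{m}
\mathbf m=\beta\nabla f(\x_{t+1},\xib_{t+1})+(1-\beta)\big(\nabla f(\x_{t+1},\xib_{t+1})-\nabla f(\x_t,\xib_{t+1})\big).
\end{align}
Since $\beta$, $\x_t$, $\x_{t+1}$, and $\e_t$ are determined by $\xib_1,\dots,\xib_t$, we have $\e_{t+1}=(1-\beta)\e_t+(\mathbf m-\EE_t\mathbf m)$, and the two summands are conditionally orthogonal. Also, $\norm{\mathbf m}\le\beta G_{t+1}+L\eta_t\norm{\del_t}$. Bounding the variance of $\mathbf m$ by its second moment gives
\begin{align*}
\EE_t\norm{\e_{t+1}}^2\le(1-\beta)^2\norm{\e_t}^2+2L^2\eta_t^2\norm{\del_t}^2+2c^2\eta_t^4\,\EE_tG_{t+1}^2 .
\end{align*}
Finally, by \eqref{par}, \eqref{quarter}, $G_t\le G$, and \eqref{ratio},
\begin{align}\label{oneline}
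(1-\beta)^2\le1-\tfrac74c\eta_t^2\le1-\frac{7G^2\eta_t^2}{12\kb^3}-14L^2\eta_t^2\le\Big(\frac{\eta_t}{\eta_{t-1}}\Big)^3-14L^2\eta_t^2 ,
\end{align}
which proves \eqref{track}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{l:sub}}\label{ap:sub}
We use the Kuhn--Tucker theorem in the following form \cite[Sec.~28]{rock}. Let $\xh$ minimize a proper convex function $\Phi$ subject to finitely many real-valued convex constraints $\q\le0$. If $\q(\y)<0$ at some $\y$ with $\Phi(\y)<\infty$, then there is $\om\ge0$ such that $\om^\T\q(\xh)=0$ and $\xh$ minimizes $\Phi+\om^\T\q$ over $\mathbb R^n$.

\begin{IEEEproof}
Let $\q=(\tilde\g(\cdot,\x_t),\h)$, which agrees with $(\g,\h)$ in value and gradient at $\x_t$. Take $\mathbf d$ from Assumption~\ref{a:mfcq} at $\x_t$, so that $\x_t+s\mathbf d\in\cX_t$ for small $s>0$. As long as this point stays in $\cX_t$, smoothness and Lipschitz continuity give, respectively,
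\begin{align*}
q_k(\x_t+s\mathbf d)\le
\begin{cases}
-\rho s+Ls^2/2, & q_k(\x_t)\ge-\chi,\\
-\chi+Gs, & q_k(\x_t)<-\chi.
\end{cases}
\end{align*}
Both bounds are negative for $0<s\le\rho/L$, so by continuity the point cannot leave $\cX_t$ in that range. At $\y=\x_t+(\rho/L)\mathbf d$ they give $\q(\y)\le-\rho^2/(2L)$.

The Kuhn--Tucker theorem now supplies $\om=(\hat\lam_t,\hat\nub_t)$. Since $\Phi_t+\om^\T\q$ is $\mu$-strongly convex,
\begin{align}\label{key}
\frac\mu2\norm{\x-\xh_t}^2-\om^\T\q(\x)\le\Phi_t(\x)-\Phi_t(\xh_t)\qquad\text{for all }\x .
\end{align}

\emph{At $\x=\y$,} \eqref{key} and Assumption~\ref{a:B} give $\norm{\om}_1\le\Lambda$.

\emph{At $\x=\x_t$,} we have $\q(\x_t)\le0$ and $\tilde f_t(\xh_t)\ge\tilde f_t(\x_t)+\ip{\z_{t+1}}{\del_t}+\frac\mu2\norm{\del_t}^2$, because $\nabla\tilde f_t(\x_t)=\z_{t+1}$. So \eqref{key} gives $u(\xh_t)-u(\x_t)\le-\ip{\z_{t+1}}{\del_t}-\mu\norm{\del_t}^2$. By smoothness of $U$, convexity of $u$, and \eqref{par},
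\begin{align*}
\frac{F(\x_{t+1})-F(\x_t)}{\eta_t}
&\le\ip{\nabla U(\x_t)}{\del_t}+\frac{L\eta_t}2\norm{\del_t}^2+u(\xh_t)-u(\x_t)\\
&\le-\ip{\e_t}{\del_t}-\tfrac34\norm{\del_t}^2\le\tfrac12\norm{\e_t}^2-\tfrac14\norm{\del_t}^2 ,
\end{align*}
which is \eqref{descent}.

It remains to bound the residual. As $\xh_t$ minimizes $\Phi_t+\om^\T\q$, the vector $\mathbf v_t=-\nabla\tilde f_t(\xh_t)-\nabla\q(\xh_t)\om$ lies in $\partial u(\xh_t)$. The function $\phi=\hat\lam_t^\T(\tilde\g(\cdot,\x_t)-\g)$ is $2L\Lambda$-smooth on $\cX_t$ and vanishes at $\x_t$ together with its gradient. Hence $U-\tilde f_t-\phi$ is $K$-smooth on $\cX_t$, with gradient $-\e_t$ at $\x_t$ and gradient $\pib_t$ at $\xh_t$. Using also $\om^\T\q(\xh_t)=0$, we obtain
\begin{align}\label{res}
\norm{\pib_t}\le\norm{\e_t}+K\norm{\del_t},\qquad
-\hat\lam_t^\T\g(\xh_t)-\hat\nub_t^\T\h(\xh_t)=\phi(\xh_t)\le L\Lambda\norm{\del_t}^2 .
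\end{align}
By the Cauchy--Schwarz inequality, $R_t\le(K^2+\frac13+L\Lambda)r_t$. Since $L>3/4$, we have $\frac13+L\Lambda\le K/2\le K^2$.
\end{IEEEproof}

\section{Proofs of Corollaries~\ref{c:nolog} and~\ref{c:mss}}\label{ap:cor}
\begin{IEEEproof}[Proof of Corollary~\ref{c:nolog}]
Let $\x\in\cX$ and $D=\norm{\x-\x_1}$. From $\Phi_1(\x)\le\Phi_1(\x_1)+B_U$, the strong convexity of $\tilde f_1$, and $\norm{\z_2}\le G$, we get $u(\x)-u(\x_1)\le B_U+GD-\mu D^2/2$. Adding $U(\x)-U(\x_1)\le GD$ and maximizing over $D$ shows that $0\le F-F^\star\le B$ on $\cX$.

Replace the cube in \eqref{track} by the square, divide by $2L^2\eta_t^2$, and add $8/\eta_t$ times \eqref{descent}:
\begin{align*}
r_t\le\frac{8\big(F(\x_t)-F(\x_{t+1})\big)}{\eta_t}
+\frac1{2L^2}\Big(\frac{\norm{\e_t}^2}{\eta_{t-1}^2}-\frac{\EE_t\norm{\e_{t+1}}^2}{\eta_t^2}\Big)
+\frac{c^2\kb^2}{L^2}\,\frac{\EE_tG_{t+1}^2}{S_t^{2/3}} .
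\end{align*}
Since $1/\eta_t$ is non-decreasing, summation by parts bounds the sum of the first terms by $8B/\eta_T$. In expectation, the second terms telescope to at most $\sigma^2/(2L^2\eta_0^2)$. For $a=2/3$, the integral in \eqref{int} is at most $3(w+TG^2)^{1/3}$. Therefore $\sum_{t=1}^T\EE r_t\le M(w+TG^2)^{1/3}$, and Lemma~\ref{l:sub} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{c:mss}]
The function $U$ is still $L$-smooth, so Lemma~\ref{l:sub} is unchanged. Centering the two summands of \eqref{m} separately gives $\EE_t\norm{\mathbf m-\EE_t\mathbf m}^2\le2\beta^2\sigma^2+2L^2\eta_t^2\norm{\del_t}^2$. Relations \eqref{ratio} and \eqref{oneline} hold with $G_t$ and $G$ replaced by $1$. Thus \eqref{track} and \eqref{master} hold with $\sigma^2$ in place of $\EE_tG_{t+1}^2$. Sum as before, using $\sum_{t=1}^T(w+t)^{-1}\le\ln(T+1)$.
\end{IEEEproof}

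\begin{thebibliography}{99}
\bibitem{scutari} G.~Scutari, F.~Facchinei, and L.~Lampariello, ``Parallel and distributed methods for constrained nonconvex optimization---Part I: Theory,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~8, 2017.
\bibitem{liu} A.~Liu, V.~Lau, and B.~Kananian, ``Stochastic successive convex approximation for non-convex constrained stochastic optimization,'' arXiv:1801.08266, 2018.
\bibitem{boob} D.~Boob, Q.~Deng, and G.~Lan, ``Level constrained first order methods for function constrained optimization,'' arXiv:2205.08011, 2022.
\bibitem{costa} B.~M. Idrees, L.~Arora, and K.~Rajawat, ``Constrained stochastic recursive momentum successive convex approximation,'' arXiv:2404.11790, 2024.
\bibitem{storm} A.~Cutkosky and F.~Orabona, ``Momentum-based variance reduction in non-convex SGD,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol.~199, pp.~165--214, 2023.
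\bibitem{xu} Y.~Xu and Y.~Xu, ``Momentum-based variance-reduced proximal stochastic gradient method for composite nonconvex stochastic optimization,'' arXiv:2006.00425, 2020.
\bibitem{jiang} W.~Jiang, Y.~Wang, W.~Yang, R.~Yan, L.~Zhang, and Z.~Li, ``Convergence analysis of STORM under different geometries,'' arXiv:2610.01599, 2026.
\bibitem{stormplus} K.~Y. Levy, A.~Kavis, and V.~Cevher, ``STORM+: Fully adaptive SGD with recursive momentum for nonconvex optimization,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{sharma} S.~D. Sharma, B.~M. Idrees, L.~Arora, and K.~Rajawat, ``Decentralized stochastic constrained optimization via prox-linearization,'' arXiv:2601.20345, 2026.
\bibitem{mba} A.~Auslender, R.~Shefi, and M.~Teboulle, ``A moving balls approximation method for a class of smooth constrained minimization problems,'' \emph{SIAM J. Optim.}, vol.~20, no.~6, 2010.
\bibitem{nedic} A.~Nedi\'c and A.~Ozdaglar, ``Approximate primal solutions and rate analysis for dual subgradient methods,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, 2009.
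\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\end{document}
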